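# A Short Proof of the Regret–Inference Trade-off in Multi-armed Bandit Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit experiment learns about an inferior treatment only by paying regret for it. Simchi-Levi and Wang showed that estimation error times the square root of regret is at least a constant on some instance, and that a design is Pareto optimal exactly when this product is uniformly $\widetilde{\mathcal O}(1)$. We give a short, self-contained proof for any number of arms. The lower bound uses Bayes' rule for a normal mean and Markov's inequality, with no hypothesis test or divergence. The matching design needs only Hoeffding's inequality.

## 1. Introduction

An experimenter comparing treatments wants both to treat the participants well and to estimate the average treatment effects (ATEs). Simchi-Levi and Wang (2023, 2024) posed this as a minimax problem with two objectives and characterized its Pareto optimal solutions.

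The delicate part of their theorem is the lower bound, because error and regret must be evaluated on the *same* instance. We obtain it from one observation. Generate the reward of an inferior arm by thresholding a normal variable, and give the mean of that variable a standard normal prior. Even if the normal variables are revealed, the posterior after $T$ pulls is normal with variance $1/(T+1)$, whatever the policy. This ties the error to the number of costly pulls within a single run.

### 1.1. Formulation

Fix $K\ge2$ arms, and let $n\ge K$ be the horizon. An instance $\nu$ gives each arm $a$ a reward distribution on $[-1,1]$ with mean $\mu_a$, and each pull returns a fresh independent draw. Write $\Delta^{(i,j)}=\mu_i-\mu_j$ and $\Delta(a)=\mu_{a^*}-\mu_a$, where $a^*$ is the best arm.

As in the original paper, the gaps are of constant order. We fix any $d\in(0,\frac{2}{K-1})$ and let $\mathcal E_0$ consist of the instances with $|\Delta^{(i,j)}|\ge d$ for all $i\neq j$. Larger values of $d$ leave the means no room to vary.

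An admissible pair $(\pi,\hat\Delta)$ consists of a possibly randomized policy, which chooses the arm $a_t$ from the past, and estimators $\hat\Delta_n^{(i,j)}=-\hat\Delta_n^{(j,i)}$ computed from the history. If $T_a(n)$ counts the pulls of arm $a$, the two objectives are
$$
\mathcal R_\nu(n,\pi)=\sum_a\Delta(a)\,\mathbb E_\nu[T_a(n)],\qquad
e_\nu(n,\hat\Delta)=\max_{i<j}\mathbb E_\nu\big|\hat\Delta_n^{(i,j)}-\Delta^{(i,j)}\big|.
$$

A *design* specifies an admissible pair for each $n$. When comparing designs, we take their estimates in $[-2,2]$, since projecting onto this range cannot increase the error. The lower bound does not use this convention.

Designs are compared by their dependence on $n$, which we make precise as follows. Write $x\lesssim y$, or $x=\widetilde{\mathcal O}(y)$, if there are constants $C,k$ with $x_n\le Cy_n\log^k n$ for all large $n$. A *point* of a design is a pair of sequences
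$$(R,e)=\big(\mathcal R_{\nu_n}(n,\pi),\,e_{\nu_n}(n,\hat\Delta)\big)_n,\qquad \nu_n\in\mathcal E_0.$$
A point $(R',e')$ is *strictly below* $(R,e)$ if $R'\lesssim R$ and $e'\lesssim e$, and at least one of the two reverse relations fails.

**Definition 1.** The *front* of a design consists of its points that are not strictly below any of its other points. One design *Pareto dominates* another if each point on the front of the first is strictly below some point on the front of the second. A design is *Pareto optimal* if no design dominates it.

All proofs remain valid if $C\log^k n$ is replaced by $n^{o(1)}$ in the meaning of $\lesssim$ and $\widetilde{\mathcal O}$.

### 1.2. Main Result

Define
$$
W_n(\pi,\hat\Delta)=\sup_{\nu\in\mathcal E_0}\ e_\nu(n,\hat\Delta)\sqrt{\mathcal R_\nu(n,\pi)}.
$$

**Main Theorem (Simchi-Levi and Wang).** *We have $\inf_{(\pi,\hat\Delta)}W_n=\Omega(1)$, and a design is Pareto optimal if and only if $W_n=\widetilde{\mathcal O}(1)$. For every $\alpha\in[0,1]$, some Pareto optimal design has regret $\widetilde{\mathcal O}(n^{1-\alpha})$ and error $\widetilde{\mathcal O}(n^{-(1-\alpha)/2})$, uniformly on $\mathcal E_0$.*

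Theorems 1–4 establish these assertions.

### 1.3. Related Work

**Lower bounds.** The original proof (online appendix, B.1–B.2) reduces estimation to a test between two instances. It then applies the Neyman–Pearson lemma, Pinsker's inequality, the chain rule for KL divergence and a bound on a Bernoulli divergence. The closest recent work, by Ma, Cai and Wei (2026), treats confidence intervals in general Gaussian bandit models, also through two-point comparisons and Pinsker's inequality.

The two-point route tunes a perturbation to the regret at one instance, which creates two further tasks. First, the large estimation error may occur at the other instance, so the two factors must be brought together. Ma et al. avoid this by using the coverage of their intervals. Second, the perturbation may leave the model when the regret is small, and Ma et al. remove the resulting regret floor in a second theorem. Our argument has no perturbation to tune. Both factors refer to one instance throughout, and small regret is excluded by looking at the first pull.

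The ingredients are classical. That the posterior ignores the sampling rule is a form of the likelihood principle (Berger and Wolpert 1988). Normal priors give lower bounds for sequential estimation in Wolfowitz (1950) and for linear bandits in Rusmevichientong and Tsitsiklis (2010). Latent normal variables for binary data are familiar from Albert and Chib (1993). Our contribution is to combine them into a proof of this trade-off, a route we have not seen in the literature.

**Designs.** The original designs, `EXP3E` and `EXP3EG`, combine exponential weights, elimination and inverse propensity weighting, and are analyzed with a martingale Bernstein inequality. It is already known that a dedicated exploration block can replace this machinery; see Li, Shi and Simchi-Levi (2024) and the two-stage UCB design of Zhang and Wang (2024). We use that idea with the standard analysis of UCB (Auer, Cesa-Bianchi and Fischer 2002), and claim no novelty for it. Our deduction of the Pareto criterion follows the original outline, but does not assume that regret and error are powers of $n$.

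## 2. Pareto Optimal MAB Experiments

This section states the results in the order in which they are used. The proofs are in Appendix A.

### 2.1. A Lower Bound and a Sufficient Condition

Fix $n$ and an admissible pair. The law of the first action does not depend on the instance, so we may label the arms so that $\mathbb P(a_1=1)\le\frac12$. Put $b=2-(K-1)d>0$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\theta\in\mathbb R$, define the instance $\nu_\theta$ as follows:

- Each arm $a<K$ pays the constant $1-(a-1)d$.
- The $s$-th pull of arm $K$ pays $-1+b\,\mathbb I\{Z_s>0\}$, where the $Z_s$ are independent $\mathcal N(\theta,1)$ variables.

Arm $K$ pays at most $1-(K-1)d$. Hence $\nu_\theta\in\mathcal E_0$, arm 1 is best, and $\Delta^{(1,K)}=2-b\Phi(\theta)$. Abbreviate
$$T=T_K(n),\qquad L=\big|\hat\Delta_n^{(1,K)}-\Delta^{(1,K)}\big|.$$

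**Lemma 1.** *For every $\varepsilon>0$, there is a $\theta\in[-1,1]$ such that*
$$
\mathbb P_{\nu_\theta}\big(L\sqrt{T+1}\le b\varepsilon\big)\le5\varepsilon.
$$

Each pull of arm $K$ costs at least $d$, so the lemma converts into a bound involving regret.

**Theorem 1.** *For every $n$ and every admissible pair, $W_n\ge c:=b\sqrt d/140$.*

A design that meets this bound cannot be improved in one objective without a loss in the other.

**Theorem 2.** *A design with $W_n=\widetilde{\mathcal O}(1)$ is Pareto optimal.*

### 2.2. A Design and a Necessary Condition

Let $\bar X_{a,s}$ be the average of the first $s$ rewards of arm $a$, and let $w_s=2\sqrt{(\log n)/s}$.

**Algorithm 1.** The input is an integer $m$ with $1\le m\le n/K$.

1. In the first $Km$ rounds, cycle through the arms.
2. In each later round, pull an arm maximizing $\bar X_{a,s}+w_s$, where $s$ is that arm's number of earlier pulls.
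3. At time $t\ge K$, report $\hat\Delta_t^{(i,j)}=\bar X_{i,s_t}-\bar X_{j,s_t}$, where $s_t=\min\{m,\lfloor t/K\rfloor\}$.

**Theorem 3.** *On every $\nu\in\mathcal E_0$, Algorithm 1 satisfies*
$$
\mathcal R_\nu(n,\pi)\le\sum_{a\ne a^*}\Big(m\Delta(a)+\frac{16\log n}{\Delta(a)}\Big)+4K,
\qquad e_\nu(n,\hat\Delta)\le\sqrt{\frac2m}.
$$
*Moreover, for each $t\in\{K,\dots,n\}$ and $\delta\in(0,1)$, each $\hat\Delta_t^{(i,j)}$ is unbiased and lies within $2\sqrt{\log(2/\delta)/s_t}$ of $\Delta^{(i,j)}$ with probability at least $1-\delta$.*

Thus $W_n=\mathcal O\big(\sqrt{1+(\log n)/m}\big)$, and by Theorem 2 every choice of $m=m_n$ is Pareto optimal. Taking $m=\min\{\lceil n^{1-\alpha}\rceil,\lfloor n/K\rfloor\}$ gives regret $\mathcal O(n^{1-\alpha}+\log n)$ and error $\mathcal O(n^{-(1-\alpha)/2})$, as the Main Theorem requires. Since $s_t\ge t^{1-\alpha}/(2K)$, the corresponding inference rate also holds at each intermediate time.

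Comparison with Algorithm 1 gives the converse of Theorem 2.

**Theorem 4.** *Every Pareto optimal design has $W_n=\widetilde{\mathcal O}(1)$.*

## 3. Concluding Remarks

The trade-off comes from two facts about a pull of the inferior arm: it adds one unit of posterior precision, and it costs a constant amount of regret. We have proved the lower bound, the attainable rates and the Pareto criterion in the stochastic model. We do not revisit the guarantees specific to `EXP3E` and `EXP3EG`, or the original paper's extensions, such as adversarial baselines and batches.

## A. Technical Details for Section 2

### A.1. Proof to Lemma 1

Draw $\theta\sim\mathcal N(0,1)$ and run the experiment on $\nu_\theta$. Let $\mathcal G$ record the actions and $Z_1,\dots,Z_T$, together with the estimator's independent random seed if it has one. This record determines the rewards, $T$ and the estimate.

In the likelihood of $\mathcal G$, the policy's action probabilities depend on the recorded past and not on $\theta$. By Bayes' rule, the posterior density of $\theta$ at $x$ is therefore proportional to
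$$\varphi(x)\prod_{s=1}^T\varphi(Z_s-x).$$
So the posterior is normal with variance $1/(T+1)$, and its density is at most $\varphi(0)\sqrt{T+1}$.

The record also determines the set
$$
I=\Big\{x\in[-1,1]:\ \big|\hat\Delta_n^{(1,K)}-2+b\Phi(x)\big|\sqrt{T+1}\le b\varepsilon\Big\}.
$$
Since $\Phi'\ge\varphi(1)$ on $[-1,1]$, this set has length at most $2\varepsilon/(\varphi(1)\sqrt{T+1})$. Multiplying length by density cancels $T$:
$$
\mathbb P(\theta\in I\mid\mathcal G)\le2\varepsilon\,\frac{\varphi(0)}{\varphi(1)}\le\frac{10\varepsilon}{3}.
$$
Taking expectations and dividing by $\mathbb P(|\theta|\le1)>\frac23$ gives
$$\mathbb P\big(L\sqrt{T+1}\le b\varepsilon\ \big|\ |\theta|\le1\big)\le5\varepsilon.$$
The left side is an average over $\theta\in[-1,1]$, so some such $\theta$ satisfies the claim. Q.E.D.

### A.2. Proof to Theorem 1

Take $\theta$ from Lemma 1 with $\varepsilon=\frac1{10}$, and let $R$ and $e$ be the regret and error on $\nu_\theta$. The pulls of arm $K$ give $R\ge d\,\mathbb E[T]$, and the first round gives $R\ge d/2$. Hence $\mathbb E[T+1]\le3R/d$. Also $\mathbb E[L]\le e$.

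By Markov's inequality, the events $\{L>4e\}$ and $\{T+1>12R/d\}$ each have probability less than $\frac14$. The event $\{L\sqrt{T+1}\le b/10\}$ has probability at most $\frac12$. Some outcome avoids all three, and for that outcome
$$
\frac b{10}<L\sqrt{T+1}\le4e\sqrt{\frac{12R}{d}}.
$$
Since $40\sqrt{12}<140$, we obtain $e\sqrt R\ge c$. Q.E.D.

### A.3. Proof to Theorem 2

If $e'\sqrt{R'}$ is a positive sequence, then
$$
(R',e')\text{ strictly below }(R,e)\quad\Longrightarrow\quad e\sqrt R\not\lesssim e'\sqrt{R'}.\tag{1}
$$
Indeed, both ratios $e/e'$ and $\sqrt{R/R'}$ are $\gtrsim1$. If their product were $\lesssim1$, each would be $\lesssim1$, contrary to strictness.

Every design has $c\le W_n\le4\sqrt{2n}$. It therefore has a point with $e_n\sqrt{R_n}\ge W_n/2\ge c/2$ for all $n$, which we call a *worst point*. By (1), a worst point lies on the front.

Now suppose that a design with $W_n\lesssim1$ is dominated. A worst point $(R',e')$ of the dominating design is then strictly below some point $(R,e)$ of the given design. But $e\sqrt R\lesssim1\lesssim e'\sqrt{R'}$, which contradicts (1). Q.E.D.

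### A.4. Proof to Theorem 3

Draw $n$ rewards for each arm in advance. Since $s_t$ is deterministic, $\hat\Delta_t^{(i,j)}$ is unbiased with variance at most $2/s_t$. As $s_n=m$, the error bound follows. The tail bound is Hoeffding's inequality (Appendix B) with $2s_t$ terms.

By the same inequality and a union bound, with probability at least $1-2K/n$ we have $|\bar X_{a,s}-\mu_a|\le w_s$ for all $a$ and all $s\le n$. On this event, suppose that arm $a\ne a^*$ is chosen in step 2 after $s$ earlier pulls. Its index is at least that of $a^*$, so
$$\mu_{a^*}\le\bar X_{a,s}+w_s\le\mu_a+2w_s.$$
This forces $s\le16\log n/\Delta(a)^2$. Since $m\ge1$, we get $T_a(n)\le m+16\log n/\Delta(a)^2$. The complementary event contributes at most $2n\cdot2K/n=4K$ to the regret. Q.E.D.

### A.5. Proof to Theorem 4

Suppose that a design has $W_n\not\lesssim1$, and let $(R,e)$ be a worst point of it. From $e_n\sqrt{R_n}\ge c/2$ and $e_n\le4$ we get $R_n\ge c^2/64$. Also $R_n\le2n$. Hence
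$$m_n=\min\{\lceil R_n\rceil,\lfloor n/K\rfloor\}=\Theta(R_n).$$
By Theorem 3, every point $(R',e')$ of Algorithm 1 with input $m_n$ satisfies
$$
R'\lesssim R,\qquad e'\lesssim R^{-1/2}\lesssim e.
$$
The relations $R\lesssim R'$ and $e\lesssim e'$ cannot both hold, because they would give $W_n\lesssim e\sqrt R\lesssim e'\sqrt{R'}\lesssim1$. So every point of Algorithm 1 is strictly below the front point $(R,e)$, and the given design is dominated. Q.E.D.

## B. Useful Technical Tools

**Hoeffding's inequality** (Hoeffding 1963). *If $Y_1,\dots,Y_N$ are independent and take values in $[-1,1]$, then for every $x>0$,*
$$
\mathbb P\Big(\Big|\sum_{k=1}^N(Y_k-\mathbb E Y_k)\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2N}\Big).
$$

## References

Albert JH, Chib S (1993) Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.* 88:669–679.

Auer P, Cesa-Bianchi N, Fischer P (2002) Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47:235–256.

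Berger JO, Wolpert RL (1988) *The Likelihood Principle*, 2nd ed. Institute of Mathematical Statistics.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30.

Li J, Shi K, Simchi-Levi D (2024) Privacy preserving adaptive experiment design. arXiv:2401.08224.

Ma W, Cai TT, Wei Y (2026) Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557.

Rusmevichientong P, Tsitsiklis JN (2010) Linearly parameterized bandits. *Math. Oper. Res.* 35:395–411.

Simchi-Levi D, Wang C (2023) Multi-armed bandit experimental design: Online decision-making and adaptive inference. *AISTATS*, PMLR 206:3086–3097.

Simchi-Levi D, Wang C (2024) Multi-armed bandit experimental design: Online decision-making and adaptive inference. *Management Science*, doi:10.1287/mnsc.2023.00492, with online appendix.

Wolfowitz J (1950) Minimax estimates of the mean of a normal distribution with known variance. *Ann. Math. Statist.* 21:218–230.

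Zhang Z, Wang Z (2024) Online experimental design with estimation-regret trade-off under network interference. arXiv:2412.03727.
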